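# Label-free Online Detection of Adaptive Attacks and Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online active learning is used to detect malicious items in a stream while paying for few labels. We ask how much supervision this task needs when the benign items are i.i.d. from an unknown distribution and the malicious items come from an attacker who sees all past items and predictions. We show that labels can be replaced by a small benign sample that is kept secret. Suppose that some hypothesis in a class of VC dimension $d$ has false positive rate at most $\varepsilon$ and misses at most $\nu$ attacks, where $\varepsilon$ and $\nu$ are given. Our algorithm holds $\tilde O(d(d+\sqrt\nu)/\varepsilon)$ secret benign points, queries no label, and with high probability makes $O(\varepsilon T+\nu)+\tilde O(d^2)$ mistakes in $T$ rounds. For given $\nu$ and $\varepsilon$, the sample size depends on $T$ only through logarithms. The square root is necessary in the worst case over classes. Whenever $10^7n^2\le\nu\le T$, there is a class of VC dimension at most two on which such an attacker forces $0.4T$ expected mistakes from any learner with $n\ge1$ secret points, even a learner that is shown every label. The results are information-theoretic, and the algorithm is not computationally efficient in general.

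**Index Terms**—Online Learning, Active Learning, Malicious item detection, VC dimension, Adaptive data analysis.

## 1 Introduction

An online active learner classifies a stream of instances and decides which labels to buy. A leading application is the detection of malicious websites. Labels are expensive there, the malicious class is rare, and performance is measured by sensitivity and specificity. Hao et al. [1] proposed a second-order active learner and a cost-sensitive variant for this application. They bounded the total number of mistakes of the former. The number of labels, the sensitivity and the specificity were studied only in experiments. This leaves a basic question: *how much supervision is needed to guarantee both few missed attacks and few false alarms?*

On arbitrary sequences no such guarantee exists, since even thresholds on a line cannot be learned online from all the labels [2]. An i.i.d. assumption on the whole stream is also unsuitable, because attackers react to the detector. The two classes, however, are different in kind. Benign traffic does not try to evade detection, and examples of it are cheap. In one of the datasets of [1], they were collected by crawling well-known sites. We therefore take the benign items to be i.i.d. and give the learner a secret sample of them. The attacker controls the content, number and timing of the malicious items, and sees all past items and predictions.

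Two difficulties arise if this sample is the only supervision. First, the learner is never told that it has missed an attack. Second, every prediction can reveal something about the sample, and an attacker who has learned the sample can craft attacks on which it is uninformative. General methods for reusing a sample over $T$ adaptive rounds need its size to grow like $\sqrt T$ [3], [4].

We overcome both difficulties with an algorithm for Label-free Online Detection (LOD). We also identify the quantity that governs the sample size: the number $\nu$ of attacks that fall outside the best hypothesis. The remaining attacks and all the benign traffic cost only logarithmic factors. Our contributions are the following.

- For every class of VC dimension $d$, LOD uses $\tilde O(d(d+\sqrt\nu)/\varepsilon)$ secret benign points and no labels. It makes $O(\varepsilon T+\nu)+\tilde O(d^2)$ mistakes with high probability, provided that some hypothesis of false positive rate at most $\varepsilon$ misses at most $\nu$ attacks. This hypothesis may be chosen in hindsight (Theorem 1).
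- There are classes of VC dimension at most two for which $\Omega(\sqrt\nu)$ secret points are needed to get below $0.4T$ expected mistakes, even when all labels are revealed (Theorem 2). Thus the worst-case dependence on $\nu$ is determined up to logarithms, and labels do not improve it.
- For some class of VC dimension $d$, a label-free learner needs $\Omega(d/\varepsilon)$ points to reach a small error rate $\varepsilon$, even when $\nu=0$ (Theorem 3). This is within a factor $\tilde O(d)$ of the sample size of LOD.

## 2 Related Work

We discuss three lines of work: online learning, active learning and novelty detection, and adaptive data analysis.

### 2.1 Online Learning

The closest model is that of Goel et al. [5], where an adversary injects correctly labeled points into an i.i.d. stream and the learner may abstain. If abstentions are read as alarms, their algorithm makes $O(d^2\log T)$ expected mistakes in the realizable case of our problem. It needs every label and exact knowledge of the distribution. Edelman and Goel [6] note that simulating this knowledge naively takes $T^{O(d)}$ samples, and ask whether far fewer auxiliary samples suffice.

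For an unknown distribution, Yu and Blanchard [7] obtain sublinear error for all VC classes against oblivious adversaries, and for classes with additional structure against adaptive ones. Sharper trade-offs appear in [8], and an agnostic version in [9]. These works allow injections of both labels, which we do not, and they all rely on labels from the stream. To our knowledge, no earlier result covers every VC class against an adaptive attacker with no labels and a sample of size polylogarithmic in $T$.

Our potential function is related to the shattering potentials of [5], [6]. Its analysis combines weighted majority [10] with the edge density of one-inclusion graphs [11], in the weighted form used by Haussler [12].

### 2.2 Active Learning and Novelty Detection

Margin-based selective sampling [13] and its cost-sensitive and second-order descendants [14], [1] have mistake bounds on arbitrary sequences, but may query a constant fraction of the labels. Label bounds for adaptively chosen instances are known under a linear model of label noise [15].

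Learning from a benign sample and an unlabeled mixture is called semi-supervised novelty detection [16]. The mixture there is i.i.d. and given in advance. Goldwasser et al. [17] allow adversarial test points, which are also given as a batch. Our learner must decide on each item as it arrives.

### 2.3 Adaptive Data Analysis

Differential privacy allows a sample to be reused for adaptive queries [3]. We use the BetweenThresholds mechanism of Bun et al. [18], whose cost is governed by the number of undecided answers. Yan [19] bounds this number in private prediction by charging undecided answers to the shrinking of a version space, and we use a charging argument of the same kind. Replacing exposed randomness at each change of state is the sketch-switching idea of [20].

Our main lower bound uses the fingerprinting method of [21], [4] with the scores of Tardos [22]. The new step is to realize the fingerprinting queries within a class of VC dimension at most two. For this we use a theorem of Auinger, Bitterlich and Otto on finite inverse monoids [23].

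## 3 Label-free Online Detection (LOD)

### 3.1 Problem Formulation

Let $\mathcal X$ be the instance space. We take it to be countable to avoid questions of measurability. A hypothesis $h\subseteq\mathcal X$ is the set of instances that it declares malicious. The class $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. The benign distribution $D$ is unknown to the learner, who receives a *reference sample* of $n$ independent points from $D$.

In round $t=1,\dots,T$:

1. The attacker chooses $y_t\in\{-1,+1\}$.
2. If $y_t=-1$, then $x_t$ is a fresh draw from $D$. If $y_t=+1$, the attacker chooses any $x_t\in\mathcal X$.
3. The learner sees $x_t$ and announces $\hat y_t\in\{-1,+1\}$.

The attacker knows $D$, $\mathcal H$ and the algorithm, and sees all past instances and predictions. It does not see the reference sample or the learner's internal randomness.

Let $\mathrm{FN}$ and $\mathrm{FP}$ be the numbers of false negatives and false positives. Let $T_+$ and $T_-$ be the numbers of malicious and benign rounds. We fix $\varepsilon$, assume that some $h\in\mathcal H$ has $D(h)\le\varepsilon$, and compare with

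$$\mathrm{OPT}=\min_{h\in\mathcal H:\ D(h)\le\varepsilon}\ \bigl|\{t:y_t=+1,\ x_t\notin h\}\bigr|.$$

All counts of points are taken with multiplicity. The notation $\tilde O$ hides polylogarithmic factors in the parameters.

### 3.2 LOD Algorithm

The state of LOD is a list $B=(P_1,\dots,P_j)$ of *batches*. Each batch is a nonempty multiset of past instances that are suspected to be attacks. The loss of a hypothesis on the list is

$$\ell_B(h)=\sum_{i=1}^j\frac{|P_i\setminus h|}{|P_i|}.$$

We first describe how to predict from $B$, and then when to change $B$.

#### 3.2.1 How to Predict

For a sequence $S$ of $i$ points, let $h|_S\in\{0,1\}^i$ be the membership pattern of $h$ on $S$. For $v\in\{0,1\}^i$ with $|v|$ ones, define

$$w_{B,S}(v)=\max\bigl\{2^{-|v|-\ell_B(h)}:h\in\mathcal H,\ h|_S=v\bigr\},\qquad Z(B,S)=\sum_v w_{B,S}(v),$$

where the maximum of the empty set is zero. Let $a_v(x)$ and $b_v(x)$ be the same maximum restricted to $x\in h$ and to $x\notin h$, respectively. The quantity

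$$\varphi(B,S,x)=\frac{\sum_v a_v(x)}{Z(B,S)}\in[0,1]$$

is the fraction of the weight that survives if $x$ is required to be malicious.

Let $s$ be the least positive integer with $\varepsilon s\ge d\ln(es)$, and put $\kappa=\varepsilon s$. A *block* is a sequence $R$ of $s$ reference points, and $R_i$ is its prefix of length $i$. Define

$$q_{B,x}(R)=\frac1s\sum_{i=0}^{s-1}\varphi(B,R_i,x),\qquad f_B(x)=\mathbb E_{R\sim D^s}\,q_{B,x}(R).\tag{1}$$

We would like to raise an alarm when the score $f_B(x)$ is large. Since $D$ is unknown, LOD tests the score in two stages.

The first stage averages $q_{B,x}$ over a small *group* of blocks and raises an alarm if the average is at least $0.1$. The attacker may learn this group from the predictions. A new group is used whenever $B$ changes.

Instances that pass the first stage go to the *vault*, a randomized mechanism that holds further blocks. Given a function $q$ from blocks to $[0,1]$, it answers *low*, *middle* or *high*. It stops after its $N$-th answer *middle*. By Lemma 2 in the Appendix, $\tilde O(\sqrt N)$ blocks suffice to ensure, with high probability for all $T$ rounds, that

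$$\text{low}\Rightarrow\mathbb Eq<0.4,\qquad\text{middle}\Rightarrow0.2<\mathbb Eq<0.5,\qquad\text{high}\Rightarrow\mathbb Eq>0.3.\tag{2}$$

**Remark:** The first stage remains accurate on benign points after it has been exposed, because they are drawn independently of it. It therefore removes every benign point on which the vault could be undecided. Each answer *middle* then identifies an attack whose score is too low, and the learner can use it in place of a label.

#### 3.2.2 When to Update

An *epoch* is a maximal run of rounds between updates. During an epoch, LOD keeps the multiset $U$ of instances answered *middle* and the multiset $W$ of instances answered *low*. It updates when $U$ reaches a size $L$. It also updates when some hypothesis of small false positive rate contains many more points of $W$ than benign traffic can explain. After $K$ updates, which form a *phase*, it empties $B$ and doubles $L$.

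Given a failure probability $\delta$ and a budget $\nu$, set $\delta'=\delta/5$ and

$$K=\lceil16\kappa\rceil,\qquad K_{\max}=K(1+\lfloor\log_2T\rfloor),\qquad N=K+64\nu+1,$$

$$\Gamma(m,\beta)=4\bigl(d\ln(2m+1)+\ln(8/\beta)\bigr),\qquad\Gamma=\Gamma(T,\delta'/T^2).$$

The reference sample is divided into three parts:

- A sample $S_0$ of size $n_0$, the least positive integer with $\varepsilon n_0\ge\Gamma(n_0,\delta')$. It defines $\mathcal H_0=\{h\in\mathcal H:|S_0\cap h|\le3\varepsilon n_0\}$.
- $K_{\max}$ groups of $\lceil200\ln(2T^2/\delta')\rceil$ blocks each.
- The blocks of the vault, which is run with failure probability $\delta'$.

**Algorithm 1** LOD: Label-free Online Detection.

```
Input: class H, parameters d, T, ε, δ, ν, reference sample.
Initialize: B = (), L = 1, k = 1, U = W = ∅, τ = 0.
for t = 1, ..., T do
  Receive x_t and set τ = τ + 1;
  if the vault has stopped then predict -1 and go to the next round;
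  if the average of q_{B,x_t} over group k is at least 0.1 then
    Predict +1;
  else
    Submit q_{B,x_t} to the vault;
    high:   predict +1;
    middle: predict +1 and add x_t to U;
    low:    predict -1 and add x_t to W;
  end if
  if |U| = L then P = U;
  else if some h in H_0 has |W ∩ h| ≥ L + 16(14ετ + Γ) then P = W ∩ h;
  else go to the next round;
  Append P to B;
  if B has K batches then B = () and L = 2L;
  k = k + 1, U = W = ∅, τ = 0;
end for
```

### 3.3 Theoretical Analysis

**Theorem 1.** *Let $T\ge2$, $\varepsilon,\delta\in(0,1/2]$, $\nu\in\{0,\dots,T\}$ and $\Lambda=\ln(dT/(\varepsilon\delta))$. For any class $\mathcal H$ of VC dimension at most $d$, LOD uses no labels and*

$$n=O\!\left(\frac{d^2\Lambda^4+d\sqrt\nu\,\Lambda^{5/2}}{\varepsilon}\right)$$

*reference points. For every $D$ such that some $h\in\mathcal H$ has $D(h)\le\varepsilon$, and for every attacker, the following hold together with probability at least $1-\delta$:*

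1. $\mathrm{FP}\le1240\,\varepsilon T_-+\ln(5/\delta)$.
2. *If $\mathrm{OPT}\le\nu$, then $\mathrm{FN}\le65\,\mathrm{OPT}+224\,\varepsilon T+O(d^2\Lambda^3)$.*

The implied constants are absolute, and we have not optimized them.

**Remark:** First, the two bounds control specificity $1-\mathrm{FP}/T_-$ and sensitivity $1-\mathrm{FN}/T_+$ separately. They therefore apply to the weighted *sum* and *cost* measures of [1] for all weights at once. The sensitivity bound is useful when $\varepsilon$ is small compared with $T_+/T$.

Second, suppose that all attacks lie in one hypothesis $h$ with $D(h)=0$. Taking $\nu=0$ and $\varepsilon=\tilde\Theta(d^2/n)$ gives

$$\mathrm{FN}+\mathrm{FP}=\tilde O\bigl(d^2(1+T/n)\bigr).\tag{3}$$

For fixed $d$ and a fixed target error rate, a sample of size $n$ thus lasts for $\exp(n^{\Omega(1)})$ rounds.

## 4 Lower Bounds on the Reference Sample

Our first lower bound shows that attacks outside the class can be used to trace the reference sample, whatever the learner does.

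**Theorem 2.** *Let $n\ge1$, $\nu$ and $T$ be integers with $10^7n^2\le\nu\le T$. There is a finite class $\mathcal H$ of VC dimension at most two with the following property. Consider any learner that has $n$ reference points and is shown $y_t$ after every round. There are $D$, a hypothesis $h^*\in\mathcal H$ with $D(h^*)=0$, and an attacker who submits at most $\nu$ attacks outside $h^*$, such that*

$$\mathbb E[\mathrm{FN}+\mathrm{FP}]\ge0.4\,T.$$

**Remark:** Fix $d\ge2$ and sufficiently small constants $\varepsilon$ and $\delta$. Let $T$ be large and $10^7\le\nu\le\varepsilon T$. By Theorem 1, $\sqrt\nu\,\mathrm{polylog}(T)$ points give at most $0.1T$ expected mistakes without labels. By Theorem 2, a sufficiently small multiple of $\sqrt\nu$ points can leave $0.4T$ mistakes with all labels. The class in Theorem 2 is specially constructed, and the theorem says nothing about linear classifiers.

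The second lower bound is elementary. It shows that (3) is optimal in the worst case up to a factor $\tilde O(d)$ for $d\le n\le T$, even among learners that may also query $n$ labels.

**Theorem 3.** *For all $d\ge1$ and $n,Q\ge0$ there is a class of VC dimension $d$ with the following property. For any learner with $n$ reference points that queries at most $Q$ labels in expectation, there are $D$, a hypothesis $h^*$ with $D(h^*)=0$, and a non-adaptive attacker who stays inside $h^*$, such that*

$$\mathbb E[\mathrm{FN}+\mathrm{FP}]\ge\frac{dT}{8d+32Q+64n}.$$

## 5 Conclusion

When benign traffic is i.i.d., a secret benign sample allows adaptive attacks to be detected for every VC class without any label. For fixed dimension $d\ge2$ and a fixed small error rate, the worst-case size of this sample is the square root of the number of attacks outside the best hypothesis, up to logarithmic factors in the horizon.

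Several questions remain. There is a gap of $\tilde O(d)$ between our bounds at $\nu=0$, and we have not shown that the product $\sqrt\nu/\varepsilon$ is necessary. LOD competes with the best hypothesis only up to constant factors. It also enumerates the patterns of $\mathcal H$ on finite sets, so a polynomial-time version for high-dimensional linear classifiers would need new ideas.

## Appendix A: Proof of Theorem 1

We begin with two lemmas. The first is a deterministic statement about the score (1), so it applies to lists and hypotheses chosen in any way.

**Lemma 1.** *Let $h\in\mathcal H$ satisfy $D(h)\le\varepsilon$. Let $B=(P_1,\dots,P_j)$ and $B_i=(P_1,\dots,P_i)$.*

*(a) If $j\le K$, then $\mathbb E_{x\sim D}f_B(x)\le31\varepsilon$.*

*(b) If $f_{B_{i-1}}(x)\le1/2$ for all $i\le j$ and all $x\in P_i$, then $\ell_B(h)\ge j/4-2\kappa$.*

*Proof.* Let $R=(z_1,\dots,z_s)\sim D^s$. The pattern of $h$ alone gives $Z(B,R_i)\ge2^{-\ell_B(h)-|R_i\cap h|}$. Hence, for $i\le s$,

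$$\mathbb E\ln Z(B,R_i)\ge-(\ell_B(h)+\kappa)\ln2.\tag{4}$$

(a) A set $V\subseteq\{0,1\}^i$ of VC dimension at most $d$ spans at most $d|V|$ edges of the cube [11]. Apply this to the level sets of $w=w_{B,R_i}$ and integrate over the level. This gives

$$\sum_{\{v,v'\}\text{ an edge}}\min\{w(v),w(v')\}\le d\,Z(B,R_i).$$

Let $\rho_i$ be the contribution of the edges in direction $i$, divided by $Z(B,R_i)$. The points $z_1,\dots,z_i$ are exchangeable, so $\mathbb E\rho_i\le d/i$.

Write $Z=Z(B,R_{i-1})$ and $Z'=Z(B,R_i)$. Let $a_v,b_v$ refer to $S=R_{i-1}$ and $x=z_i$. Then

$$Z=\sum_v\max\{a_v,b_v\},\qquad Z'=\sum_v\Bigl(\frac{a_v}2+b_v\Bigr),\qquad\rho_iZ'=\sum_v\min\Bigl\{\frac{a_v}2,b_v\Bigr\}.$$

In particular $Z'\le3Z/2$, and $\sum_v\min\{a_v,b_v\}\le2\rho_iZ'\le3\rho_iZ$. The identity $a/2+b=\max\{a,b\}+\min\{a,b\}-a/2$ now gives

$$\ln\frac{Z'}Z\le\frac{Z'}Z-1\le3\rho_i-\frac12\varphi(B,R_{i-1},z_i).$$

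Sum over $i\le s$ and take expectations. We have $Z(B,R_0)\le1$, $\sum_{i\le s}d/i\le\kappa$ and $\ell_B(h)\le K\le17\kappa$. By (4),

$$\frac s2\,\mathbb E_{x\sim D}f_B(x)\le3\kappa+18\kappa\ln2\le15.5\,\kappa.$$

Since $\kappa=\varepsilon s$, this proves (a).

(b) Fix $S$, a pattern $v$ and an index $i\le j$. Let $w,a_v,b_v$ refer to $B_{i-1}$ and $S$. For any $h'\in\mathcal H$ with $h'|_S=v$, convexity gives

$$2^{-|v|-\ell_{B_i}(h')}\le\frac1{|P_i|}\sum_{x\in P_i}2^{-|v|-\ell_{B_{i-1}}(h')-\mathbb 1[x\notin h']}.$$

Each term on the right is at most $\max\{a_v(x),b_v(x)/2\}\le(a_v(x)+w(v))/2$. Maximizing over $h'$ and summing over $v$, we obtain

$$\ln\frac{Z(B_i,S)}{Z(B_{i-1},S)}\le-\frac1{2|P_i|}\sum_{x\in P_i}\bigl(1-\varphi(B_{i-1},S,x)\bigr).$$

Let $S$ be a prefix of $R$ whose length is uniform on $\{0,\dots,s-1\}$. By assumption, the right side has expectation at most $-1/4$. Sauer's lemma gives $Z(B_0,S)\le s^d\le e^\kappa$. Summing over $i$ and using (4),

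$$j/4\le\kappa+(\ell_B(h)+\kappa)\ln2\le2\kappa+\ell_B(h).\qquad\square$$

**Lemma 2.** *For $N\ge1$, $T\ge2$ and $\delta'\le1/10$, there is a vault with $m=O(\sqrt N\ln^{3/2}(T/\delta'))$ i.i.d. blocks that has the following property. Let at most $T$ queries be chosen adaptively by a process that accesses these blocks only through the vault's answers. With probability at least $1-\delta'$, all answers satisfy (2).*

*Proof.* We use three published facts.

- BetweenThresholds [18], with parameter $\eta_0\in(0,1)$, draws $\mu$ from the Laplace distribution of scale $2/(\eta_0m)$. To the sample mean of each query it adds fresh Laplace noise of scale $6/(\eta_0m)$. It answers *low* below $0.3+\mu$ and *high* above $0.4-\mu$. Otherwise it answers *middle* and halts. For $\beta_0\in(0,1)$, it is $(\eta_0,\beta_0)$-differentially private for adaptive queries if the gap $0.1$ is at least $\frac{12}{\eta_0m}(\ln(10/\eta_0)+\ln(1/\beta_0)+1)$.
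- For $\eta,\beta\in(0,1)$, an adaptive composition of $N$ such mechanisms is $(\eta,\beta)$-differentially private if $\eta_0=\eta/\sqrt{8N\ln(2/\beta)}$ and $\beta_0=\beta/(2N)$ [24].
- Let $\eta<1/3$, $\beta<\eta/4$ and $m\ge\eta^{-2}\ln(4\eta/\beta)$. If an $(\eta,\beta)$-differentially private process outputs a $[0,1]$-valued query, then its sample mean and its expectation differ by $18\eta$ or more with probability at most $\beta/\eta$ [3].

We may assume $N\le T$. Take $\eta=1/400$ and $\beta=\eta\delta'/(2T)$, and let $\eta_0,\beta_0$ be as above. The vault restarts BetweenThresholds after each answer *middle*, for at most $N$ runs. Let $m=\lceil C\eta_0^{-1}\ln(T/\delta')\rceil$ with a large absolute constant $C$. Then all the conditions above hold.

By a union bound over the queries, all sample means are within $0.045$ of their expectations, except with probability $\delta'/2$. The at most $2T$ Laplace variables are all smaller than $0.025$ in absolute value, except with probability $\delta'/2$. The total error in each comparison is then less than $0.1$, which gives (2). $\square$

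*Proof of Theorem 1.*

**Sample size.** Number the phases $p=0,1,\dots$, so that $L=2^p$ in phase $p$. Batches come from disjoint sets of rounds, so a completed phase takes at least $K2^p$ rounds. Hence there are at most $K_{\max}$ epochs, and the groups do not run out. We have $s,n_0=O(d\Lambda/\varepsilon)$, $K=O(d\Lambda)$ and $K_{\max}=O(d\Lambda^2)$. Together with Lemma 2, this gives the stated $n$.

**Good events.** Draw $u_1,\dots,u_T\sim D$ in advance, and let the $i$-th benign round use $u_i$. We use the relative Vapnik–Chervonenkis inequalities in the following form, which follows from [25, Theorem 5.1] and Sauer's lemma. For $S\sim D^m$, with probability at least $1-\beta$, every $h\in\mathcal H$ satisfies

$$|S\cap h|\le2mD(h)+\Gamma(m,\beta),\qquad mD(h)\le2|S\cap h|+\Gamma(m,\beta).\tag{5}$$

Each of the following events fails with probability at most $\delta'$.

(E1) The class $\mathcal H_0$ contains every $h\in\mathcal H$ with $D(h)\le\varepsilon$, and all its members have $D(h)\le7\varepsilon$. This follows from (5) for $S_0$.

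(E2) For every interval $I\subseteq\{1,\dots,T\}$ and every $h\in\mathcal H$, at most $2|I|D(h)+\Gamma$ indices $i\in I$ have $u_i\in h$. This follows from (5) and a union bound over intervals.

(E3) For every epoch, with list $B$, and every $i\le T$, the average of $q_{B,u_i}$ over the epoch's group is within $0.05$ of $f_B(u_i)$. The list is determined before the group is first used, so $(B,u_i)$ is independent of the group. The claim follows from Hoeffding's inequality and a union bound over at most $T^2$ pairs.

(E4) All answers of the vault satisfy (2). Here Lemma 2 is applied to the process formed by the attacker, the benign stream and the rest of the algorithm.

(E5) At most $1240\varepsilon T_-+\ln(1/\delta')$ benign rounds have $f_B(x_t)\ge0.05$, where $B$ is the current list. To see this, let $I_t$ indicate such a round. Given the past and $y_t=-1$, Lemma 1(a) and Markov's inequality bound the probability of $I_t=1$ by $620\varepsilon$. Thus $\exp\sum_{i\le t}(I_i-1240\varepsilon\,\mathbb 1[y_i=-1])$ is a supermartingale, and Markov's inequality gives the claim.

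Assume from now on that all five events hold.

**False positives.** A benign point that passes the first stage has score below $0.15$ by (E3), so the vault answers *low* by (E4). Hence $U$ contains only attacks. Also, every false positive is raised by the first stage and has score at least $0.05$. Now (E5) proves part 1.

**Completed phases.** Let $h^*$ attain $\mathrm{OPT}$. By (E4), every point of a batch had score below $1/2$ under the list of its epoch. If $B$ is the list of $K$ batches that completes a phase, Lemma 1(b) gives

$$\ell_B(h^*)\ge K/4-2\kappa\ge K/8.$$

A batch $U$ has no benign points. A batch $W\cap h$ has at most $14\varepsilon\tau+\Gamma$ benign points by (E1) and (E2), which is at most $1/16$ of its size. So attacks outside $h^*$ contribute at least $K/16$ to $\ell_B(h^*)$. Every batch has at least $L$ points, and therefore

$$\mathrm{OPT}\ge KL/16\quad\text{for every completed phase.}$$

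Let $p$ be the last phase. The values of $L$ over all epochs sum to at most $K(2^{p+1}-1)$. If $p\ge1$, then phase $p-1$ was completed, so this sum is at most $64\,\mathrm{OPT}$. In either case,

$$\sum_{\text{epochs}}L\le K+64\,\mathrm{OPT}.\tag{6}$$

**False negatives.** Suppose that $\mathrm{OPT}\le\nu$. An epoch has at most $L$ answers *middle*. By (6) there are fewer than $N$ in total, so the vault never stops. Every missed attack therefore enters $W$.

Consider an epoch of length $\tau$. No update took place before its last round, and $h^*\in\mathcal H_0$ by (E1). So at its end,

$$|W\cap h^*|\le L+16(14\varepsilon\tau+\Gamma)+1.$$

At most $\mathrm{OPT}$ missed attacks lie outside $h^*$. Summing over epochs and using (6),

$$\mathrm{FN}\le65\,\mathrm{OPT}+224\,\varepsilon T+K+K_{\max}(16\Gamma+1).$$

Since $\Gamma=O(d\Lambda)$, the last two terms are $O(d^2\Lambda^3)$. $\square$

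## Appendix B: Proof of Theorem 2

The benign distribution will be uniform on $M$ indexed points. We build instances that carry a set $J$ of indices, in such a way that the learner can sense $J$ only at the indices of its own reference points. A benign instance has $J=\emptyset$, and an attack in $h^*$ has $J$ as large as possible. Intermediate sets serve as fingerprinting queries.

Let $M=50(T+n)^2$ and $A_0=\{0,1,\dots,M\}$. A *record* is a sequence

$$\sigma=\bigl((r_1,A_1,J_1),\dots,(r_k,A_k,J_k)\bigr),\qquad r_i\in A_{i-1},\quad\emptyset\ne J_i\subseteq A_i\subseteq A_{i-1}\setminus\{r_i\}.$$

We allow $k=0$ and write $A(\sigma)=A_k$. A nonempty record has *index* $r_k$, and it is *full* if $J_k=A_k$. A *slot* is a nonempty record or an element of $A_0$. An element of $A_0$ is its own index. The set $\Sigma$ of slots is finite.

For a record $\sigma$, an index $r\in A(\sigma)$ and sets $J\subseteq A\subseteq A(\sigma)\setminus\{r\}$, define the slot $\langle\sigma,r,A,J\rangle$ to be $r$ if $J=\emptyset$, and to be $\sigma$ extended by $(r,A,J)$ otherwise. For $J,J'\subseteq A$, the *basic map* with parameters $(\sigma,r,A,J,J')$ is the partial bijection of $\Sigma$ that

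- fixes every nonempty prefix of $\sigma$, including $\sigma$ if it is nonempty;
- fixes every element of $A_0$ outside $\{r\}\cup(J\triangle J')$;
- sends $\langle\sigma,r,A,J\rangle$ to $\langle\sigma,r,A,J'\rangle$.

It is undefined elsewhere. Basic maps preserve indices, and their inverses are basic maps.

**Lemma 3.** *There are a finite group $G$ and points $[g,u]$, for $g\in G$ and $u\in\Sigma$, with the following properties.*

*(a) For each $g$, the map $u\mapsto[g,u]$ is injective.*

*(b) For each basic map $\pi$ there is $g_\pi\in G$ such that $[gg_\pi,u]=[g,\pi(u)]$ for all $g\in G$ and all $u$ in the domain of $\pi$.*

*(c) The sets $h_g=\{[g,u]:u\text{ is a full record}\}$ form a class of VC dimension at most two.*

*Proof.* The identity and the compositions of basic maps form a finite inverse monoid $\mathcal M$. Auinger, Bitterlich and Otto proved that every finite inverse monoid has a finite $F$-inverse cover. We use this in the following equivalent form [23, Theorems 2.1 and 2.7]. There are a finite group $G$ and a map $\psi:G\to\mathcal M$ such that

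$$\psi(1)=\mathrm{id},\qquad\psi(g^{-1})=\psi(g)^{-1},\qquad\psi(g)\circ\psi(g')\subseteq\psi(gg'),\tag{7}$$

and every element of $\mathcal M$ is a restriction of some $\psi(g)$. Here $\subseteq$ denotes restriction of partial maps.

Following the usual globalization of a partial action [26], declare $(g,u)\sim(g',u')$ when $\psi(g'^{-1}g)$ sends $u$ to $u'$. By (7) this is an equivalence relation. Let $[g,u]$ be the class of $(g,u)$. Property (a) follows from $\psi(1)=\mathrm{id}$. For (b), choose $g_\pi$ with $\pi\subseteq\psi(g_\pi)$.

For (c), we first prove the following claim.

*Claim. Let $u=\langle\sigma,r,A,J\rangle$, and let $u'$ be a slot whose index $r'$ lies in $J$. If $\pi\in\mathcal M$ is defined on $u$ and $u'$, then $\pi$ fixes all nonempty prefixes of $\sigma$, and $\pi(u)=\langle\sigma,r,A,J'\rangle$ for some $J'\ni r'$.*

Indices are preserved, so the images of $u$ and $u'$ again satisfy the hypothesis whenever the conclusion holds. By induction it suffices to treat a basic map. Since $J\ne\emptyset$, the slot $u$ is a record. If it is one of the prefixes fixed by the map, the claim is immediate. Otherwise the map has parameters $(\sigma,r,A,J,J')$. All records in its domain then have indices outside $A$, whereas $r'\in A$. So $u'$ is the element $r'$ of $A_0$. Since $u'$ is in the domain, $r'\notin J\triangle J'$, and hence $r'\in J'$. This proves the claim.

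Suppose that three points are shattered. They lie in some $h_g$, so they are $[g,u_1],[g,u_2],[g,u_3]$ for full records $u_1,u_2,u_3$. For each pair of them, some $h_{g'}$ contains that pair and not the third point. The map $\psi(g'^{-1}g)$ is then defined on the two records and is not the identity. So these records lie in the domain of a single basic map, and one is a prefix of the other.

We may therefore assume that $u_1$ is a proper prefix of $u_2$, and $u_2$ of $u_3$. Write $u_2=\langle\sigma,r,A,A\rangle$. The index of $u_3$ lies in $A$. Choose $h_{g'}$ containing $[g,u_2]$ and $[g,u_3]$ but not $[g,u_1]$. By the claim, $\psi(g'^{-1}g)$ fixes $u_1$. Thus $[g,u_1]=[g',u_1]\in h_{g'}$, a contradiction. $\square$

*Proof of Theorem 2.*

**The attacker.** Add one new point $\infty$ to every $h_g$. This does not change the VC dimension. Choose $g$ uniformly from $G$, let $h^*=h_g$, and let $D$ be uniform on $[g,1],\dots,[g,M]$. By Lemma 3(a), $D(h^*)=0$.

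The attacker knows $g$. It keeps a record $\sigma$, initially empty, a set $A$ of *live* indices, initially $A_0$, and a score for each index, initially zero. Put $\gamma=\nu/(100T)$. Each round is independently a *probe* with probability $\gamma$, and otherwise is benign or a *plain attack* with equal probabilities. Probes have label $+1$.

Each round also has an independent uniform index $r_t\in\{1,\dots,M\}$. In a benign round $x_t=[g,r_t]$, and the attacker reads $r_t$ from $x_t$ afterwards. In the other rounds it draws $r_t$ itself.

If $r_t$ is not live, the attacker's state is unchanged, and in a non-benign round it submits $\infty$. If $r_t$ is live, it is removed from $A$, and

$$x_t=[g,\langle\sigma,r_t,A,J\rangle].$$

Here $J=\emptyset$ in a benign round and $J=A$ in a plain attack. In a probe, the attacker draws $p$ with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$, and puts each element of $A$ into $J$ independently with probability $p$. Whenever $J\ne\emptyset$, it extends $\sigma$ by $(r_t,A,J)$.

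After such a probe, the score of each $j\in A\setminus\{0\}$ is increased by

$$\mathbb 1[\hat y_t=+1]\,\xi_j,\qquad\xi_j=\frac{\mathbb 1[j\in J]-p}{\sqrt{p(1-p)}}.$$

Every index whose score exceeds $\sqrt\nu$ is then removed from $A$. The index $0$ always stays live, so all plain attacks lie in $h^*$.

**What the learner can see.** The $n$ reference indices and $r_1,\dots,r_T$ are all distinct with probability at least $0.99$. Condition on any such values, and let $I$ be the set of reference indices. Let $\mathcal F_t$ consist of the learner's random seed, the reference points, and all instances and random choices of rounds before $t$. It does not include $g$.

Given $\mathcal F_t$, the element $g$ is uniform on the set $G_t$ of group elements that assign the observed points to the slots shown so far. Indeed, exactly these elements produce the same run. The slots shown so far are the elements of $I$, some of the earlier indices $r_i$, and the nonempty prefixes of $\sigma$.

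Suppose that $r_t$ is live, and let $A$ be the live set after its removal. Let $J,J'\subseteq A$ satisfy $J\cap I=J'\cap I$. Earlier indices $r_i$ are not live, so the basic map with parameters $(\sigma,r_t,A,J,J')$ fixes all slots shown so far. By Lemma 3(b), right multiplication by the corresponding group element permutes $G_t$. It follows that $x_t$ has the same conditional law under $J$ and under $J'$.

Thus the conditional probability of $\hat y_t=+1$, given also the type of the round, $p$ and $J$, is a function $F_t(J\cap I)$. Define

$$\Delta_t=F_t(A\cap I)-F_t(\emptyset),$$

and put $\Delta_t=0$ if $r_t$ is not live. Counting only benign rounds and plain attacks,

$$\mathbb E[\mathrm{FN}+\mathrm{FP}]\ge\frac{1-\gamma}2\sum_{t=1}^T\bigl(\Pr[r_t\text{ is live}]-\mathbb E\Delta_t\bigr).\tag{8}$$

**Indices outside the sample.** Given $p$, each $\xi_j$ has mean zero and variance one. So the squared increments of any score have expected sum at most $\gamma T=\nu/100$. For $j\notin I$, the variable $\xi_j$ is independent of $J\cap I$ given $p$, so the score of $j$ is a martingale. By Doob's maximal inequality, it ever exceeds $\sqrt\nu$ with probability at most $0.01$. Hence $\Pr[r_t\text{ is live}]\ge0.99$.

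**Indices in the sample.** Suppose that $r_t$ is live, and let $\Phi(p)=\mathbb E[F_t(J\cap I)\mid\mathcal F_t,p]$ in a probe. Differentiating this polynomial in $p$ gives

$$\mathbb E\Bigl[F_t(J\cap I)\sum_{j\in A\cap I}\xi_j\Bigm|\mathcal F_t,p\Bigr]=\sqrt{p(1-p)}\,\Phi'(p).$$

Its integral against the density of $p$ is $(\Phi(1)-\Phi(0))/\pi=\Delta_t/\pi$. So the expected total final score of the indices in $I$ equals $(\gamma/\pi)\sum_t\mathbb E\Delta_t$.

On the other hand, a final score is at most $\sqrt\nu$ plus the largest absolute increment. The latter has expectation at most $\sqrt{\gamma T}=\sqrt\nu/10$. Therefore

$$\sum_t\mathbb E\Delta_t\le\frac{1.1\,\pi n\sqrt\nu}{\gamma}=\frac{110\,\pi nT}{\sqrt\nu}\le0.11\,T.$$

**Conclusion.** By (8), the expected number of mistakes, given distinct indices, is at least $0.495\cdot0.88\,T$. Without the conditioning it is at least $0.43T$.

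Finally, let the attacker submit $\infty$ in place of every probe after the first $\nu$. By Markov's inequality this changes the run with probability at most $\gamma T/\nu=0.01$. At most $\nu$ attacks now lie outside $h^*$, and at least $0.42T$ expected mistakes remain. Some fixed $g$ attains this average. $\square$

## Appendix C: Proof of Theorem 3

Put $q=Q+2n$, and let $k$ be the least positive even integer with $k\ge8q/d$. Let $\mathcal X$ be a grid with $d$ rows of $k$ points. Let $\mathcal H$ consist of the sets with at most one point in each row. Its VC dimension is $d$.

Form $h^*$ by choosing a uniform point from each row independently, and let $D$ be uniform on $\mathcal X\setminus h^*$. In each round the attacker submits a uniform point of $h^*$ with probability $1/k$. The instances are then i.i.d. uniform on $\mathcal X$ and independent of $h^*$.

The reference sample can be produced by revealing the labels of uniform points until $n$ negative ones have appeared. This takes at most $2n$ labels in expectation. We may therefore assume that all information about $h^*$ comes from at most $q$ labels in expectation.

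Call a row *open* while fewer than $k/2$ of its points have been labeled and all of them were negative. The positive point is among the first $k/2$ labeled points of its row with probability at most $1/2$. By Markov's inequality, the expected number of rows that ever have $k/2$ labeled points is at most $2q/k\le d/4$. So at every time at least $d/4$ rows are open in expectation.

An open row has $u\ge2$ unlabeled points, and its positive point is conditionally uniform among them. The next instance is one of these points with probability $u/(dk)$. Any prediction on it is wrong with probability at least $1/u$. Each round therefore has error probability at least $1/(4k)$. Since $k\le2+8q/d$, summing over the rounds and fixing a suitable $h^*$ proves the theorem. $\square$
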